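# PRESAMPLING THE EXPONENTIAL MECHANISM AT EVERY BUDGET: EMBEDDING GEOMETRY SETS THE WORST-CASE PRIVACY COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Presampling speeds up differentially private prompt perturbation: a few tokens are drawn offline, and one is returned once the privacy budget is known. Budget mixing does this with bounded cumulative privacy loss, but it changes the output distribution of the exponential mechanism. We determine the cost of keeping that distribution at every budget in $[0,\varepsilon]$, for $\varepsilon\ge2$. In the worst case over vocabularies of unrestricted size and dimension, the optimal cumulative token-level loss is $\Theta(\varepsilon^{5/4})$ for cosine distance and for $\ell_p$ distances with $1\le p\le2$. For each fixed $2\le p\le\infty$ it is $\Theta(\varepsilon^{3/2-1/(2p)})$. We also obtain the tight dependence on the vocabulary size and the number of budgets. Our schemes are exact, satisfy pure differential privacy, and store $O(\sqrt\varepsilon)$ tokens; we do not bound their offline time. For large $\varepsilon$, the lower bounds survive total variation error $1/2$ and approximate privacy. They use exponentially large vocabularies, which is unavoidable: every vocabulary $\mathcal V$ admits an exact scheme with loss $\varepsilon/2+2\ln|\mathcal V|$.

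## 1 INTRODUCTION

Text sanitizers such as SanText (Yue et al., 2021) and CusText (Chen et al., 2023) replace each token of a prompt by a sample from the exponential mechanism (EM) of McSherry & Talwar (2007). Drawing a sample requires a pass over the candidate tokens. PrivBlender (Anonymous, 2027) moves this work offline. It stores samples for two budgets $\varepsilon_1<\varepsilon_2$ and serves intermediate budgets by choosing between them at random. All of its answers together are $(\varepsilon_1+\varepsilon_2)$-differentially private.

The resulting mixture performs well in the reported experiments, but it is not the EM at the requested budget. To match the EM on *every* bounded downstream score, a scheme must match its distribution. Doing so raises three difficulties: (i) there is a continuum of budgets, while storage is finite; (ii) independent samples at the budgets $1,2,\dots,\varepsilon$ already have a composition bound of order $\varepsilon^2$; and (iii) choosing the presampled budgets to suit the input reveals information about the input.

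We find the optimal cumulative loss for this task. It depends on the distance used to compare word embeddings, although the guarantee for a single release does not. Our contributions are as follows:

1. **A tight bound for cosine distance and every $\ell_p$ distance.** For $\varepsilon\ge2$, we determine the worst-case loss up to constants depending only on $p$, for every vocabulary size and number of budgets. With Euclidean embeddings, at most $n$ tokens and all budgets, it is $\Theta(\varepsilon+\min\{\varepsilon^{5/4},\ln n\})$.
2. **An exact presampling scheme.** A table of $O(\sqrt\varepsilon)$ tokens and real thresholds returns an exact EM sample for any budget after $O(\log\varepsilon)$ comparisons. The privacy guarantee covers the whole table.
3. **A limit on every successor to budget mixing.** For large $\varepsilon$ there is a Euclidean vocabulary on which any scheme with loss $o(\varepsilon^{5/4})$ is at total variation distance more than $1/2$ from the EM, for some input and budget.

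Section 2 gives the definitions and earlier work. Section 3 states the main theorem. Sections 4 and 5 present its upper and lower bounds, and the appendices contain the proofs.

## 2 PRELIMINARIES

Inputs and outputs are tokens from a finite public vocabulary $\mathcal V$. We consider one position of a prompt. Different positions use independent randomness.

### 2.1 Differential Privacy

**Definition 1 (Differential Privacy (Dwork & Roth, 2014)).** *A mechanism $\mathcal M$ is $(\Lambda,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\Lambda\Pr[\mathcal M(x')\in E]+\delta$ for all $x,x'\in\mathcal V$ and all events $E$. When $\delta=0$ we write $\Lambda$-DP.*

This is the token-level, or local, notion: every two tokens are neighbors.

### 2.2 Exponential Mechanism

The utility is $-d(x,y)$. In the *$\ell_p$ geometry*, tokens are vectors of any finite dimension and $d(x,y)=\|x-y\|_p$. In the *cosine geometry*, $d(x,y)=1-\cos(x,y)$. The sensitivity is $\max d$, which we rescale to $1$.

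**Definition 2 (Exponential Mechanism).** *At budget $2\beta$, the EM outputs $y$ with probability*
$$\pi_\beta(y\mid x)=e^{-\beta d(x,y)}\Big/\sum_{y'\in\mathcal V}e^{-\beta d(x,y')}.$$

Throughout, $\varepsilon$ is the largest budget, $B=\varepsilon/2$, and $\nu$ is the uniform distribution on $\mathcal V$. We use the following standard facts, proved in Appendix A.1.

**Lemma 1.** *Fix $x$, and let primes denote derivatives in $\beta$.*

*(a) $\pi_\beta(y\mid x)\le e^\beta\pi_\beta(z\mid x)$ for all $y,z$. In particular, $\pi_\beta\ge e^{-\beta}\nu$.*

*(b) Each $\pi_\beta(y\mid x)$ is unimodal in $\beta$, and $|\pi_\beta'|,|\pi_\beta''|\le\pi_\beta$.*

*(c) $\int_0^B\sum_y|\pi_\beta'(y\mid x)|\,d\beta\le\sqrt B$.*

### 2.3 Releasing at Many Budgets

**Definition 3 (Presampling Scheme).** *A scheme for a budget set $S\subseteq[0,\varepsilon]$ maps $x$ to a random family of tokens, one answer for each budget in $S$. It is $\alpha$-accurate if, for every input and budget, the answer is within total variation distance $\alpha$ of the EM. It is exact if $\alpha=0$. Its cumulative loss is the least $\Lambda$ for which the family of answers is $\Lambda$-DP.*

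A repeated request receives the same answer. In an exact scheme, each answer taken alone has the usual guarantee for its own budget.

Cumulative loss equal to the largest budget is achievable for several other mechanisms. These include the Laplace mechanism (Koufogiannis et al., 2016), randomized response (Pan, 2024), a class of additive mechanisms (Andersson et al., 2025), and the geometric mechanism (Wang et al., 2026). Doubling the budgets loses only a constant factor for any mechanism, but rounds each request down (Ligett et al., 2017). For exact EM answers at $k$ budgets, the general pure-DP guarantee known to us is the composition bound $k\varepsilon$.

The closest technique is that of Asoodeh (2026). It approximates many independent samples privately by mixing their law with the normalized maximum likelihood (NML) distribution of Shtarkov (1987). We also use NML, together with the blanket decomposition of Balle et al. (2019). Our setting additionally requires exact marginals, a continuum of budgets, and bounds free of both alphabet size and dimension. The square root in Lemma 1(c) is the one familiar from adaptive cooling schedules (Štefankovič et al., 2009).

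## 3 THE CUMULATIVE COST OF EXACT PRESAMPLING

Fix a geometry. Let $\Lambda^*(\varepsilon,k,n)$ be the optimal cumulative loss of an exact scheme, in the worst case over vocabularies of at most $n$ tokens and sets of at most $k$ budgets in $[0,\varepsilon]$. The value $k=\infty$ allows the whole interval. Put
$$\rho=1-\frac1{\max\{p,2\}}\ \text{ for }\ell_p,\qquad \rho=\frac12\ \text{ for cosine}.$$

**Theorem 1 (Main Theorem).** *Fix the cosine geometry or an $\ell_p$ geometry with $1\le p\le\infty$. For all $\varepsilon\ge2$, $n\ge2$ and $1\le k\le\infty$,*
$$\Lambda^*(\varepsilon,k,n)=\Theta\Big(\varepsilon+\min\big\{\varepsilon\cdot\min\{k,\sqrt\varepsilon\}^{\rho},\ \ln n\big\}\Big),$$
*with constants depending only on the geometry.*

Appendix C.3 derives this from Theorems 2–4 below. When the vocabulary size is unrestricted, it gives these rates.

| Geometry | $k\le\sqrt\varepsilon$ budgets | All budgets |
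|---|---|---|
| Cosine, or $\ell_p$ with $1\le p\le2$ | $\varepsilon\sqrt k$ | $\varepsilon^{5/4}$ |
| $\ell_p$ with $2<p<\infty$ | $\varepsilon k^{1-1/p}$ | $\varepsilon^{3/2-1/(2p)}$ |
| $\ell_\infty$ (all finite metrics) | $\varepsilon k$ | $\varepsilon^{3/2}$ |

Two effects explain the exponents. As the budget grows, the EM passes through at most about $\sqrt\varepsilon$ substantially different distributions. In a general metric, each can reveal order $\varepsilon$ new nats about the input. A Euclidean input, however, must divide its length among the directions being probed. Each of $m$ orthogonal directions then reveals only about $\varepsilon/\sqrt m$ nats.

## 4 EXACT PRESAMPLING FOR PROMPT PERTURBATION

The scheme divides $[0,B]$ into $O(\sqrt B)$ blocks that depend on the input. For each block it stores a default token, an exception token, and the interval on which the exception applies. With probability $e^{-B}$, it instead draws the entire table from an input-independent distribution, the *blanket*. The ordinary tables are adjusted so that this replacement makes every answer exact.

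The privacy loss depends on how well one blanket can dominate the tables of all inputs. We control this through
$$W(m)=\sup\ \mathbb E\max_{x\in\mathcal V}\sum_{j=1}^m\lambda_j\Big(\mathbb E[d(x,Y_j)\mid Y_{<j}]-d(x,Y_j)\Big).$$
The supremum is over random sequences $Y\in\mathcal V^m$ and constants $\lambda_j\in[0,1]$.

**Theorem 2.** *Let $\varepsilon\ge2$, and let $d:\mathcal V^2\to[0,1]$ be arbitrary.*

*(a) There is an exact scheme for $[0,\varepsilon]$ with loss at most $\varepsilon+\frac\varepsilon2W(m)+O(\sqrt\varepsilon\ln\varepsilon)$, where $m=2\lfloor8\sqrt B\rfloor+2$.*

*(b) There is an exact scheme for $[0,\varepsilon]$ with loss at most $\varepsilon/2+2\ln|\mathcal V|$.*

*(c) Any $k<\infty$ budgets in $[0,\varepsilon]$ have an exact scheme with loss at most $\varepsilon+\frac\varepsilon2W(k)+k\ln2$.*

*The schemes in (a) and (b) store $O(\sqrt\varepsilon)$ tokens and real numbers, and answer with $O(\log\varepsilon)$ comparisons.*

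**Theorem 3.** *In the cosine geometry, and in $\ell_p$ for $1\le p\le2$, we have $W(m)\le2\sqrt m$. For $2<p<\infty$, we have $W(m)\le C_pm^{1-1/p}$. For every $d$, we have $W(m)\le m$.*

The proofs are in Appendices A and B. Theorem 2(a) and (c) use an NML distribution, which we do not claim can be sampled efficiently. Part (b) does not use it, and gives explicit guarantees for existing sanitizers.

**SanText.** For the 30,522-token BERT vocabulary, all budgets up to $\varepsilon$ can be served exactly with cumulative loss below $\varepsilon/2+21$. For $\varepsilon\ge42$, this is less than the nominal budget $\varepsilon$ of a single release.

**CusText.** Here privacy is required only within a group of $K$ tokens, so the loss is at most $\varepsilon/2+2\ln K$. Anonymous (2027) considers independent candidates at budgets $\{0,8,16,24\}$, whose composition bound is $48$. With $K=20$, for example, our table serves all of $[0,24]$ exactly with loss below $18$.

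## 5 LOWER BOUNDS

**Theorem 4.** *For each geometry in Theorem 1 there are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\ge\varepsilon_0$, $\ln n\ge3\varepsilon$, $k\ge1$ and $m=\min\{k,\sqrt\varepsilon\}$. There are a vocabulary of at most $n$ tokens and a finite set of at most $k$ budgets in $[\varepsilon/2,\varepsilon]$ on which every $\frac12$-accurate scheme with jointly $(\Lambda,\frac18)$-DP answers satisfies*
$$\Lambda\ge c\min\{\varepsilon m^\rho,\ln n\}.$$
*On some input, the scheme also returns at least $cm$ distinct tokens in expectation.*

The vocabulary, constructed in Appendix C, has one layer for each budget. At the $i$-th budget the EM selects layer $i$ and reveals the $i$-th symbol of a secret word. The last assertion shows that storing $O(\sqrt\varepsilon)$ tokens is optimal in the worst case.

**Budget mixing.** Any scheme with cumulative loss $O(\varepsilon)$ fails to be $\frac12$-accurate on this vocabulary once $\varepsilon$ is large. This holds however its candidates are correlated or selected. For some input, budget and $\{0,1\}$-valued score, its expected score is then more than $1/2$ below that of the EM.

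**Other norms.** No infinite-dimensional normed space improves on the exponent $5/4$. By Dvoretzky's theorem (1961), such a space contains our Euclidean vocabulary with distortion arbitrarily close to $1$. The EM probabilities are continuous in the distances. An exact scheme for a sufficiently good copy is therefore $\frac12$-accurate for the original, and Theorem 4 applies.

## 6 CONCLUSION

Presampling can reproduce the EM exactly at every budget. For $\varepsilon\ge2$ and unrestricted vocabularies, the optimal worst-case cumulative loss has exponent $5/4$ in Euclidean and cosine geometry, and the exponent rises to $3/2$ as $p\to\infty$. These exponents describe very large vocabularies: when $\ln|\mathcal V|=O(\varepsilon)$, linear loss suffices. It remains open to find the leading constants, and to compute the optimal scheme efficiently for a given embedding.

## REPRODUCIBILITY STATEMENT

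This paper reports no experiments. The numbers in Section 4 are evaluations of Theorem 2(b). External results are stated where they are used.

## A PROOFS FOR THE PRESAMPLING SCHEME

### A.1 Proof of Lemma 1

Part (a) follows from $0\le d\le1$. Write $u(y)=-d(x,y)$, and let $\mu(\beta)$ and $v(\beta)$ be its mean and variance under $\pi_\beta$. Differentiation gives
$$\mu'=v,\qquad \pi'_\beta=(u-\mu)\pi_\beta,\qquad \pi''_\beta=\big((u-\mu)^2-v\big)\pi_\beta.$$
Part (b) follows because $\mu$ is nondecreasing and both $(u-\mu)^2$ and $v$ lie in $[0,1]$. Two applications of Cauchy–Schwarz give (c):
$$\int_0^B\sum_y|\pi_\beta'|\le\int_0^B\sqrt v\le\sqrt{B(\mu(B)-\mu(0))}\le\sqrt B.\qquad\square$$

### A.2 Dominating Products of Exponential Mechanisms

The next lemma is a log-loss instance of the martingale bound on minimax regret (Abernethy et al., 2009).

**Lemma 2.** *For $\beta_1,\dots,\beta_m\in[0,B]$,*
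$$\sum_{y\in\mathcal V^m}\max_x\prod_j\pi_{\beta_j}(y_j\mid x)\le e^{BW(m)}.$$

*Proof.* Call the sum $Z$, and let $Q$ be the distribution obtained by dividing its terms by $Z$. Draw $Y\sim Q$, and write $\mathbb E_j$ for expectation given $Y_{<j}$. Then
$$\ln Z=\mathbb E\Big[\max_x\sum_j\ln\pi_{\beta_j}(Y_j\mid x)-\sum_j\mathbb E_j\ln Q(Y_j\mid Y_{<j})\Big].$$
Relative entropy is nonnegative, so $\mathbb E_j\ln Q(Y_j\mid Y_{<j})\ge\mathbb E_j\ln\pi_{\beta_j}(Y_j\mid x)$ for every $x$. Substitute this inside the maximum. The normalizing constants of the EM cancel, leaving
$$\ln Z\le\mathbb E\max_x\sum_j\beta_j\big(\mathbb E_jd(x,Y_j)-d(x,Y_j)\big)\le BW(m).\qquad\square$$

### A.3 The Table

Let $B\ge1$ and $\omega=e^{-B}$. By Lemma 1(a),
$$f_\beta(y\mid x)=\frac{\pi_\beta(y\mid x)-\omega\nu(y)}{1-\omega}$$
is a probability distribution, and $1/(1-\omega)\le2$.

Let $\mathcal G$ be the grid dividing $[0,B]$ into $\lceil8B\rceil$ equal cells, so $|\mathcal G|\le10B$. Let $\sigma$ be Lebesgue measure on $[0,B]$ plus counting measure on $\mathcal G$. Its total mass is at most $11B$. Put $\bar\pi=\sum_{\beta\in\mathcal G}\pi_\beta$. Lemma 1(b) gives $\pi_\beta\le e^{1/8}\bar\pi$ on $[0,B]$, and hence
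$$f_\beta,\ |f_\beta'|,\ |f_\beta''|\ \le\ 2\pi_\beta\ \le\ 4\bar\pi.\tag{1}$$

A *table* has $M=\lfloor8\sqrt B\rfloor+1$ rows $(t,l,r,Z,Y)\in[0,B]^3\times\mathcal V^2$. To read it at $\beta$, take the first row with $t\ge\beta$, or the last row if there is none. Return $Y$ if $l\le\beta\le r$, and $Z$ otherwise. The answer is a step function of $\beta$ with $O(M)$ pieces, so it can be stored for binary search.

**Lemma 3.** *For each $x$ there is a distribution $A_x$ on tables whose reading at every $\beta\in[0,B]$ has law $f_\beta(\cdot\mid x)$. With respect to $\sigma^{3M}$ times counting measure on the tokens $y_1,\dots,y_{2M}$, it has a density at most $64^M\prod_j\bar\pi(y_j\mid x)$.*

*Proof.* We suppress $x$.

**Blocks.** Call $\int_I\sum_y|f'_\beta(y)|\,d\beta$ the variation of an interval $I$. Each cell has variation at most $1/4$ by (1). The total variation of $[0,B]$ is at most $2\sqrt B$ by Lemma 1(c). Merge cells from left to right, closing a block when its variation reaches $1/4$. This gives at most $M$ blocks, each of variation at most $1/2$. Pad the list to length $M$ with copies of $[B,B]$. We draw one row per block, independently, with $t$ equal to the block's right endpoint.

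**One row.** On a block $[s,t]$, define
$$a(y)=\min_{\beta\in[s,t]}f_\beta(y),\qquad g_y(\beta)=f_\beta(y)-a(y),\qquad G_y=\max_{\beta\in[s,t]}g_y(\beta).$$
Let $\beta_y$ attain $G_y$, and put $\alpha=\sum_ya(y)$. We have $\sum_yG_y\le1/2$. Also $\sum_yg_y(\beta)=1-\alpha$ throughout the block, so $\alpha\ge1/2$.

Draw $Z\sim a/\alpha$. Independently, choose $Y=y$ with probability $G_y$. Given this choice, draw $l\in[s,\beta_y]$ and $r\in[\beta_y,t]$ independently, with
$$\Pr[l\le\beta]=\frac{g_y(\beta)}{G_y}\quad(s\le\beta\le\beta_y),\qquad \Pr[r\ge\beta]=\frac{g_y(\beta)}{G_y}\quad(\beta_y\le\beta\le t).$$
Unimodality makes these valid distributions. With the remaining probability $1-\sum_yG_y$, draw $Y\sim\nu$ and use the empty interval $(l,r)=(B,0)$.

For $\beta\in[s,t]$, the exception applies and equals $y$ with probability $g_y(\beta)$. The default is therefore used with probability $\alpha$. The reading equals $y$ with probability $g_y(\beta)+a(y)=f_\beta(y)$.

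**Density.** The field $t$ is a fixed grid point, and $\Pr[Z=z]\le8\bar\pi(z)$. It remains to bound the density of $(Y,l,r)$ by $8\bar\pi(y)$. For the empty interval, the density is at most $\nu(y)=\pi_0(y)\le\bar\pi(y)$.

Otherwise the density, where nonzero, is a product of two factors divided by $G_y$. The first factor is $g_y(s)$ at the atom $l=s$, and $g_y'(l)$ elsewhere. The second is $g_y(t)$ at the atom $r=t$, and $|g_y'(r)|$ elsewhere. An atom's factor is at most $G_y$, and every factor is at most $4\bar\pi(y)$. This settles all cases involving an atom.

If neither endpoint is at its atom, then $\beta_y$ is interior and $g_y'(\beta_y)=0$. By (1) and monotonicity on $[l,\beta_y]$,
$$g_y'(l)^2=-2\int_l^{\beta_y}g_y'g_y''\le8\bar\pi(y)G_y.$$
The same bound holds for $g_y'(r)^2$, so the density is at most $8\bar\pi(y)$. $\square$

### A.4 Proof of Theorem 2

Suppose $R$ is an input-independent distribution on tables whose reading is uniform at every $\beta$. Suppose also that $A_x\le\Gamma R$ for all $x$, which forces $\Gamma\ge1$. Define
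$$P_x=(1-\omega)A_x+\omega R.$$
Its reading has law $(1-\omega)f_\beta+\omega\nu=\pi_\beta$, so the scheme is exact. Since $\omega R\le P_x\le\Gamma R$, the whole table is
$$(B+\ln\Gamma)\text{-DP}.\tag{2}$$
We now construct $R$ in each case.

**Part (a).** Let $m=2M$ and
$$U(y)=\sum_{(\beta_j)\in\mathcal G^m}\max_x\prod_{j=1}^m\pi_{\beta_j}(y_j\mid x).$$
Then $U(y)\ge\prod_j\bar\pi(y_j\mid x)$ for every $x$. By Lemma 2, $\sum_yU(y)\le(10B)^me^{BW(m)}$.

Let $Q$ be the normalization of $U$. By Lemma 1(a), changing one token changes $U$ by a factor of at most $e^B$. Each marginal $Q_j$ therefore satisfies $\omega Q_j\le\nu$. Consequently
$$\widetilde Q=\omega Q+(1-\omega)\bigotimes_{j=1}^m\frac{\nu-\omega Q_j}{1-\omega}\tag{3}$$
is a probability distribution with uniform marginals, and $Q\le e^B\widetilde Q$.

Under $R$, draw the tokens from $\widetilde Q$. Independently, draw the $3M$ real fields from the normalization of $\sigma^{3M}$. The position read depends only on the real fields, so every reading is uniform. By Lemma 3 we may take
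$$\Gamma=64^M(11B)^{3M}(10B)^{2M}e^{BW(m)}e^B.$$
Now (2) gives the claim.

**Part (b).** Identify $\mathcal V$ with a cyclic group. Under $R$, choose a uniform $x'$, draw a table from $A_{x'}$, and add one independent uniform group element to all its tokens. Every reading is uniform. The choice $x'=x$ with zero shift shows that $A_x\le|\mathcal V|^2R$. Apply (2).

**Part (c).** Store one token per budget, with law $A_x=\bigotimes_{j\le k}f_{\beta_j}$. By (1), $A_x\le2^kU$, where now $U(y)=\max_x\prod_j\pi_{\beta_j}(y_j\mid x)$. Normalize $U$ and let $R$ be given by (3). By Lemma 2 we may take $\Gamma=2^ke^{BW(k)}e^B$, and the argument for (2) applies unchanged. $\square$

## B PROOF OF THEOREM 3

The bound $W(m)\le m$ is immediate from $0\le d\le1$.

### B.1 Cosine Distance and $1\le p\le2$

In these geometries, $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for a map $\phi$ into a Hilbert space. For $\ell_p$ this is a theorem of Schoenberg (1938). For cosine distance, $\phi(x)$ is a fixed multiple of $x/\|x\|_2$.

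Translate $\phi$ so that it vanishes at one token. Then $\|\phi\|\le1$. On expanding the squares in $W(m)$, the terms $\|\phi(x)\|^2$ cancel. The terms involving $\|\phi(Y_j)\|^2$ do not depend on $x$ and have mean zero. What remains is at most
$$2\,\mathbb E\Big\|\sum_j\lambda_j\big(\phi(Y_j)-\mathbb E[\phi(Y_j)\mid Y_{<j}]\big)\Big\|\le2\sqrt m,$$
by orthogonality of martingale differences.

### B.2 A Bilinear Formula for $2<p<\infty$

In the rest of this appendix, $p'=p/(p-1)$ and vectors carry the $\ell_p$ norm. Constants depend only on $p$ and may change from line to line.

**Lemma 4.** *In every dimension there are maps $\Phi$ into $L_p$ and $\Psi$ into $L_{p'}$, over one measure space, such that $\|\Phi(a)\|\le C\|a\|$, $\|\Psi(a)\|\le C\|a\|^{p-1}$, and*
$$\|a-b\|^p=\|a\|^p+\|b\|^p+\langle\Phi(a),\Psi(b)\rangle+\langle\Phi(b),\Psi(a)\rangle.$$

*Proof.* It suffices to treat scalars and concatenate the maps over coordinates. The norm bounds survive because $(p-1)p'=p$. Write $s^*=\operatorname{sign}(s)|s|^{p-1}$ and
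$$g(s,t)=|s-t|^p-|s|^p-|t|^p+pst^*+pts^*.$$
This function is symmetric, unchanged by negating both arguments, homogeneous of degree $p$, and zero when $st=0$. Let $\tau=\min\{1,p-2\}>0$. Taylor's theorem gives $g(r,1)=O(|r|^{1+\tau})$ and $\partial_rg(r,1)=O(|r|^\tau)$ for $|r|\le e$.

Choose a smooth $\kappa:\mathbb R\to[0,1]$ with $\kappa(z)+\kappa(-z)=1$ and $\kappa(z)=0$ for $z\ge1$. Define
$$F_\pm(z)=\kappa(z)e^{-z}g(\pm e^z,1),\qquad H_\pm=F_\pm+F_\pm'.$$
These functions vanish for $z\ge1$ and are $O(e^{\tau z})$ elsewhere. In particular, $H_\pm\in L_{p'}(\mathbb R)$.

The measure space consists of one unit atom and two copies of $\mathbb R$, indexed by $\iota=\pm1$. Set $\Phi(0)=\Psi(0)=0$. At the atom, put $\Phi(s)=s$ and $\Psi(t)=-pt^*$. On the two lines, put
$$\Phi(s)(\iota,z)=e^z\,\mathbf 1[\iota=\operatorname{sign}s,\ z\le\ln|s|],\qquad \Psi(t)(\iota,z)=|t|^{p-1}H_{\iota\operatorname{sign}t}(z-\ln|t|).$$
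Then $\|\Phi(s)\|^p=(1+1/p)|s|^p$ and $\|\Psi(t)\|=C|t|^{p-1}$.

Since $e^zH_\pm(z-c)$ is the derivative of $e^zF_\pm(z-c)$, integration gives, for $st\ne0$,
$$\langle\Phi(s),\Psi(t)\rangle=-pst^*+|s||t|^{p-1}F_{\operatorname{sign}(st)}(\ln|s/t|)=-pst^*+\kappa(\ln|s/t|)\,g(s,t).$$
Adding the same expression with $s$ and $t$ exchanged proves the identity. The case $st=0$ is immediate. $\square$

### B.3 Estimating Distances from Few Hints

Lemma 4 concerns $d^p$, and taking the $p$-th root magnifies errors near zero. We handle this by moving the origin whenever a token close to $x$ appears.

Consider a deterministic estimator that sees tokens $y_1,y_2,\dots$ but does not know $x$. After each token it receives a possibly empty string of *hints* from $\{+,-,\circ\}$, and then outputs a number.

**Lemma 5.** *For each $\eta\in(0,1]$ there is an estimator with the following property. For every $x$ and every token sequence, some schedule of at most $C\eta^{-p}$ hints makes its $j$-th output lie within $\eta$ of $\|x-y_j\|$ for all $j$.*

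*Proof.* Let $E$ be the $\ell_p$-sum of $\mathbb R$, $L_p$ and $L_{p'}$. Clarkson's inequalities (1936), with the power mean inequality in the case of $L_{p'}$, give
$$\Big\|\frac{\theta+\theta'}2\Big\|^p+\Big\|\frac{\theta-\theta'}2\Big\|^p\le\frac{\|\theta\|^p+\|\theta'\|^p}2\tag{4}$$
in each summand, and hence in $E$. Thus $E$ is uniformly convex, and every nonempty closed convex subset has a unique point of least norm.

**The estimator.** Its state is a center $c$, a radius $r$ and a closed convex set $K\subseteq E$. Initially $c$ is any token, $r=1$ and $K=E$. Let $\theta$ be the point of least norm in $K$. For the current token $y$, put $b=(y-c)/r$ and define the functional
$$L(\theta_0,\theta_1,\theta_2)=\theta_0+\langle\theta_1,\Psi(b)\rangle+\langle\Phi(b),\theta_2\rangle.$$
It satisfies $1\le\|L\|\le C\max\{1,\|b\|\}^{p-1}$. The estimate is $\|c-y\|$ if $r\le\eta$, and $r(\|b\|^p+L\theta)_+^{1/p}$ otherwise.

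Let $\gamma=c_0\eta/r$ for a small constant $c_0>0$. The hints act as follows:

- The hint $\circ$ replaces $(c,r,K)$ by $(y,r/2,E)$.
- The hint $\pm$ replaces $K$ by $\{\theta'\in K:\pm L(\theta'-\theta)\ge\gamma\|L\|\}$.

All derived quantities are recomputed after each hint. If a schedule empties $K$, the estimator outputs $0$ from then on.

**The schedule.** Put $a=(x-c)/r$ and $\theta_x=(\|a\|^p,\Phi(a),\Psi(a))$. We maintain $\|a\|\le1$ and $\theta_x\in K$. Lemma 4 then gives $\|\theta_x\|\le C$ and $\|a-b\|^p=\|b\|^p+L\theta_x$.

Give hints for as long as the current estimate has error greater than $\eta$. This can happen only when $r>\eta$. If $\|x-y\|\le r/2$, give $\circ$, which preserves the invariants.

Otherwise $v=\|a-b\|>1/2$, so $\max\{1,\|b\|\}\le3v$. Let $\hat v$ be the estimate divided by $r$. For small enough $c_0$,
$$|L(\theta_x-\theta)|\ge|v^p-\hat v^p|\ge v^{p-1}|v-\hat v|\ge v^{p-1}\eta/r\ge\gamma\|L\|.$$
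Give the sign of $L(\theta_x-\theta)$ as the hint. This keeps $\theta_x$ in $K$.

**Counting.** After a sign hint, the new least-norm point $\theta'$ satisfies $\|\theta'-\theta\|\ge\gamma$. The midpoint of $\theta$ and $\theta'$ lies in the old set $K$, so its norm is at least $\|\theta\|$. By (4),
$$\|\theta'\|^p\ge\|\theta\|^p+2(\gamma/2)^p.$$
These norms never exceed $\|\theta_x\|\le C$. Hence at most $C(r/\eta)^p$ hints are given at any radius $r>\eta$, including the final $\circ$. Summing over $r=1,\frac12,\frac14,\dots$ proves the lemma. $\square$

### B.4 Chaining

We enumerate hint schedules, as Ben-David et al. (2009) enumerate mistakes. We then apply sequential symmetrization and chaining in the manner of Rakhlin et al. (2015).

Fix a process $Y$ and weights $\lambda_j$. Generate step $j$ by drawing $Y_j^+,Y_j^-$ independently from the conditional law given $Y_{<j}$, then drawing a fair sign $\xi_j$, and setting $Y_j=Y_j^{-\xi_j}$. Given the entire sequence $Y$, the unused token still has that conditional law. By Jensen's inequality, it suffices to bound
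$$\mathbb E\max_x\sum_j\xi_j\lambda_jX_j(x),\qquad X_j(x)=d(x,Y_j^+)-d(x,Y_j^-).\tag{5}$$

Feed the $2m$ tokens $Y_1^+,Y_1^-,Y_2^+,\dots$ to the estimators of Lemma 5. Let $J=\lfloor(\log_2m)/p\rfloor$. For $1\le i\le J$, use accuracy $2^{-i}$, and let $\mathcal H_i$ consist of all schedules with at most $N_i=\lceil C2^{ip}\rceil$ hints, where $C\ge1$. A schedule can be written with $2m$ separators and $N_i$ symbols, each a hint or padding. Therefore
$$\ln|\mathcal H_i|\le\ln\Big[\binom{2m+N_i}{N_i}4^{N_i}\Big]\le C2^{ip}(1+J-i).$$

For $h\in\mathcal H_i$, let $X_j^h$ be the difference of the two estimates in step $j$. It is determined before $\xi_j$ is drawn. Let $\mathcal H_0$ have one element, with $X_j^h=0$.

For every $x$ and every outcome, there are $h_i\in\mathcal H_i$ with $|X_j^{h_i}-X_j(x)|\le2^{1-i}$ for all $j$. Consecutive approximations differ by at most $6\cdot2^{-i}$.

For any fixed pair $(h,h')\in\mathcal H_i\times\mathcal H_{i-1}$, clip $X_j^h-X_j^{h'}$ to $[-6\cdot2^{-i},6\cdot2^{-i}]$. Clipping does not affect the pairs just selected. The sum of the clipped values against $\xi_j\lambda_j$ is a martingale with increments at most $6\cdot2^{-i}$ in absolute value. By the sub-Gaussian maximal inequality, its expected maximum over pairs is at most $6\cdot2^{-i}\sqrt{2m\ln(|\mathcal H_i||\mathcal H_{i-1}|)}$.

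Telescoping over $i$ bounds (5) by
$$2^{1-J}m+C\sqrt m\sum_{i=1}^J2^{i(p/2-1)}\sqrt{1+J-i}\ \le\ Cm^{1-1/p}.$$
The last step uses $p>2$, which makes the sum at most a constant times its final term. $\square$

## C PROOFS OF THEOREMS 4 AND 1

### C.1 The Vocabulary

Fix integers $h\ge1$, $q\ge2$ and $n_1,\dots,n_h\ge1$. The vocabulary consists of two *anchors*, the *secrets* $x\in[q]^h$, and $h$ *layers*. For each symbol $z\in[q]$, layer $i$ contains $n_i$ tokens labeled $(i,z)$. Such a token is a *hit* for $x$ if $z=x_i$, and a *miss* otherwise. Put $D_i=3-i/h$.

**Lemma 6.** *In each geometry the vocabulary can be realized, up to scaling of $d$, so that $\max d=8$ and the following holds for every secret. Its hits in layer $i$ are at distance $D_i$, and its misses in layer $i$ are at distance at least $D_i+w$. Here $w=c_1h^{\rho-1}$, and $c_1>0$ depends only on the geometry.*

*Proof.* Use distinct coordinate vectors $e_0$, $e_{i,z}$, and one further vector $e_y$ for each layer token $y$.

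**Case $2\le p<\infty$.** Let $\kappa=h^{-1/p}$. Place $x$ at $\kappa\sum_ie_{i,x_i}$. Place a token $y$ labeled $(i,z)$ at $e_{i,z}+s_ie_y$. The $p$-th powers of the hit and miss distances are
$$1-\kappa^p+(1-\kappa)^p+s_i^p\qquad\text{and}\qquad2+s_i^p.$$
Since $D_i^p\ge4$, we can choose $s_i>0$ to make the first equal to $D_i^p$. The second exceeds it by an amount in $[\kappa,2]$. Both distances are at most $4$, so they differ by at least $\kappa/(p4^{p-1})$. All these points have norm at most $4$. Place the anchors at $\pm4e_0$.

**Case $1\le p<2$.** Use the configuration for $p=2$. Euclidean space embeds isometrically in $L_p$ through Gaussian linear forms. Every finite subset of $L_p$ embeds isometrically in a finite-dimensional $\ell_p$ (Ball, 1990).

**Case $p=\infty$.** Give a secret and its hits in layer $i$ distance $D_i$. Give the two anchors distance $8$, and all other distinct pairs distance $4$. This is a metric, and $y\mapsto(d(y,y'))_{y'}$ embeds it isometrically in $\ell_\infty$. Take $w=1$.

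**Cosine.** Use $d=4(1-\cos)$ and anchors $\pm e_0$. Place $x$ at $(e_0+h^{-1/2}\sum_ie_{i,x_i})/\sqrt2$. Place $y$ at $a_ie_0+\frac14e_{i,z}+s_ie_y$, where
$$a_i=\sqrt2\,(1-D_i/4)-\frac1{4\sqrt h}.$$
Since $a_i^2\le1/2$, we can choose $s_i>0$ to make $y$ a unit vector. Hits have distance $D_i$, and misses have distance $D_i+(2h)^{-1/2}$. $\square$

**Lemma 7.** *Suppose $h\le\sqrt{B/160}$ and $q\le e^{Bw/16}/100$. Put $\beta_i=\frac B2(1+i/h)$. The multiplicities can be chosen so that $|\mathcal V|\le q^{2h}e^{3B}$ and, for every secret $x$ and every $i$, a sample from $\pi_{\beta_i}(\cdot\mid x)$ is a hit in layer $i$ with probability at least $0.95$.*

*Proof.* Set
$$N=100(q^h+2)e^{2B},\qquad b_j=\frac{Bj}{16h}+\frac{Bj^2}{32h^2},\qquad n_j=\lceil Ne^{-b_j}\rceil.$$
Since $b_j\le B$, rounding increases $Ne^{-b_j}$ by a factor of at most $2$. Using $hq\le q^h$ and $B\ge160$,
$$|\mathcal V|\le q^h+2+2hqN\le401q^{2h}e^{2B}\le q^{2h}e^{3B}.$$

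Fix $i$ and rescale $d$ by $1/8$. At $\beta_i$, the hits in layer $j$ have total EM weight $T_j=n_je^{-\beta_iD_j/8}$. We have
$$\frac{\beta_ij}{8h}-b_j=\frac B{32h^2}\big(i^2-(j-i)^2\big),\qquad\frac B{32h^2}\ge5.$$
The competing tokens fall into three groups:

- Hits in other layers weigh at most $4T_i\sum_{l\ge1}e^{-5l^2}\le0.03\,T_i$.
- Misses weigh at most $qe^{-Bw/16}\sum_jT_j\le0.011\,T_i$.
- Secrets and anchors weigh at most $q^h+2\le0.01\,T_i$, because $T_i\ge Ne^{-2B}$.

The required probability is therefore at least $1/1.051>0.95$. $\square$

### C.2 Proof of Theorem 4

Choose
$$h=\min\{k,\lfloor\sqrt{B/160}\rfloor\},\qquad \ell=\min\Big\{\frac{Bw}{32},\frac{\ln n}{4h}\Big\},\qquad q=\lfloor e^\ell\rfloor.$$
For large $\varepsilon_0$ we have $h=\Theta(m)$. Since $w\ge c_1h^{-1/2}$ and $\ln n\ge6B$, we also have $\ell=\Omega(\sqrt B)$. Thus, for large $\varepsilon_0$, Lemma 7 applies and $\ln q\ge\ell/2$. The vocabulary has at most $e^{2h\ell+3B}\le n$ tokens. Use the budgets $2\beta_1,\dots,2\beta_h$.

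On any secret $x$, the $i$-th answer of a $\frac12$-accurate scheme is a hit in layer $i$ with probability at least $0.45$. The layers are disjoint, so the expected number of distinct answers is at least $0.45h$.

For the privacy bound we use a packing argument (Hardt & Talwar, 2010). Let $Z_i$ be the symbol of the $i$-th answer if that answer lies in layer $i$, and let $Z_i=1$ otherwise. Let $E_x$ be the event that $Z$ agrees with $x$ in at least $h/4$ positions. On input $x$, the expected fraction of agreements is at least $0.45$. Hence
$$\Pr\nolimits_x[E_x]\ge\frac{0.45-0.25}{0.75}\ge\frac14.$$

Fix an input $x_0$. By $(\Lambda,\frac18)$-DP, $\Pr_{x_0}[E_x]\ge e^{-\Lambda}/8$ for every secret $x$. On the other hand, any fixed $Z$ agrees with a uniformly random secret in at least $h/4$ positions with probability at most $2^hq^{-h/4}$. Averaging over secrets gives
$$\Lambda\ge\frac h4\ln q-h\ln2-\ln8\ge\frac{h\ell}{16}$$
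for large $\varepsilon_0$. Finally, $h\ell=\min\{c_1Bh^\rho/32,(\ln n)/4\}$, which proves the theorem. $\square$

### C.3 Proof of Theorem 1

Let $m=\min\{k,\sqrt\varepsilon\}$. Apply Theorem 2(c) when $k\le\sqrt\varepsilon$, and Theorem 2(a) otherwise. With Theorem 3, this gives loss $O(\varepsilon m^\rho)$. Theorem 2(b) gives loss $O(\varepsilon+\ln n)$. The better of the two schemes proves the upper bound.

For the lower bound, a two-token vocabulary at the single budget $\varepsilon$ has likelihood ratio $e^{\varepsilon/2}$. Hence $\Lambda^*\ge\varepsilon/2$. This suffices when $\varepsilon<\varepsilon_0$ or $\ln n<3\varepsilon$, since the claimed rate is then $O(\varepsilon)$. In all other cases, combine it with Theorem 4. $\square$
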